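# Under ETH, Freeze-Tag has a Non-Integer Approximation Exponent in 3D with $L_1$ distance

Claude

*Autonomous unpublished manuscript*

**Abstract** The Freeze-Tag Problem (FTP), posed by Arkin et al. in 2002, asks for the fastest way to wake a swarm from a single active robot, when every woken robot can help. It has an approximation scheme in every fixed dimension $d$, and Silva proved it NP-Hard in 3D with $L_1$ distance. This paper asks how the cost of a $(1+\epsilon)$-approximation must grow with $1/\epsilon$. Exhaustive search on a grid is exponential in $\epsilon^{-d}$, while for the traveling salesman problem the right exponent is $d-1$. We show that neither is the answer for the FTP in 3D with $L_1$ distance. Under the Exponential Time Hypothesis (ETH), it has no scheme running in time $2^{O(\epsilon^{-\alpha})}n^{O(1)}$ for any $\alpha<2+1/14$. On the other hand, for $L_1$ distance in every fixed dimension $d\ge2$, we give a scheme with exponent $d-1/2$, up to logarithmic factors. So, under ETH, the optimal exponent in 3D lies between $29/14$ and $5/2$.

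**Keywords** Complexity, Approximation Schemes, Exponential Time Hypothesis, Computational Geometry, Swarm Robotics

## 1 Introduction

In the Freeze-Tag Problem of Arkin et al. [ABF+06] we are given the locations of $n$ robots. One of them, the source, is active, and the others are frozen. Active robots move at unit speed and wake a frozen robot by reaching it. A solution is a *wake-up tree*, in which the source has one child and every other robot has at most two. The goal is to minimize its weighted depth, the *makespan*.

The problem is NP-Hard in the Euclidean plane [AAY17] and in 3D with $L_p$ distance for $p>1$ [DR17]. Silva [Sil23] settled $p=1$ in 3D, and Pedrosa and Silva [PS25] have announced the same for the plane. On the positive side, Arkin et al. gave an approximation scheme that searches exhaustively over a grid of $\Theta(\epsilon^{-d})$ cells. We know of no faster one; see [BGH+26] for a recent account.

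Call the *approximation exponent* of a problem the infimum of the $\alpha$ for which a $(1+\epsilon)$-approximation can be found in time $2^{O(\epsilon^{-\alpha})}$ times a polynomial in the input size. For Euclidean TSP and rectilinear Steiner tree it is $d-1$ under Gap-ETH [KNW21]. The standard lower-bound technique stops at that value, since it routes disjoint wires through a cube of side $1/\epsilon$ (see [CKO26]). We prove that, under ETH, the approximation exponent of the FTP in 3D with $L_1$ distance satisfies
$$2<\frac{29}{14}\le\alpha\le\frac52<3 .$$
The two bounds do not match. The upper bound is unconditional, and it becomes $d-1/2$ in any fixed dimension $d\ge 2$.

The reduction passes $d-1$ by sending many robots along the same line at different times, each carrying one bit. As in [Sil23], a bit is a small delay, and far-away robots force the routes. The layout uses Loh's construction of long sequences of triples in which each term exceeds every earlier one in two coordinates [Loh15, GL16].

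The algorithm keeps one representative per grid cell, as in [ABF+06]. It also uses the fact that robots on a monotone path can be woken for free, as in [Sil23, BCGH24]. Its new ingredient is that a task of duration $R$ never needs more than about $R^{d-1/2}$ initially active robots.

## 2 Reduction

We reduce from 3SAT with at most three literals per clause, in which every literal occurs once or twice. Under ETH, this problem has no $2^{o(\nu)}$ algorithm for $\nu$ variables [IPZ01, Tov84]. We write $\mathbf 1=(1,1,1)$, and $\Sigma p$ for the sum of the coordinates of $p$. We write $p\lesssim r$ if $p\le r+\mathbf 1$ in every coordinate.

**Theorem 1.** *Let $\alpha<29/14$. Unless ETH fails, Freeze-Tag in 3D with $L_1$ distance has no $(1+\epsilon)$-approximation running in time $2^{O(\epsilon^{-\alpha})}n^{O(1)}$, even for integer coordinates of size $n^{O(1)}$.*

We first turn the formula into a system of agents placed in space, and then simulate the agents by robots.

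### 2.1 Agents

Let $k\ge2$ be a power of two with $16\nu\le k^{29}=O(\nu)$. Let $J=\Theta(\log k)$ be a power of two, fixed below. Put
$$P=1024J,\quad h=32Pk^3,\quad w=16Jk^3,\quad m=wk^2,$$
$$q=128Pw,\quad Q=128mq,\quad S=128mQ,\quad \Gamma=128kS.$$
An *index* is a tuple $\iota=(a,b,c,e,f,g,i,j,l)$ of nonnegative integers with $a,b,c,e<m$, with $f,g<w$, and with $i,j,l<k$. Its *class* is $(e,f,g)$ and its *copy* is $(i,j,l)$. Define the point $\pi(\iota)$ by
$$\begin{aligned}
x&=Si+Qa+qb+Pf,\\
y&=Sj+Q(a+e+g)+q(c+f)+Pg,\\
z&=Sl+Q(b+e+f)+q(c+e+g)+P(f+g).
\end{aligned}$$
Each coordinate determines its four *digits*, the coefficients of $S,Q,q,P$. This stays true if each entry may leave its range by the length of that range. For such extended indices, solving the linear equations gives two facts.

* **(F1)** The coordinates $y,z$ determine all entries except $i$. Likewise $x,z$ determine all except $j$, and $x,y$ all except $l$.
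* **(F2)** The coefficients of $S,Q,q$ determine $\iota$. So distinct indices give points that differ by at least $q/2$ in some coordinate.

A *layer* has an origin $o$ and one *agent* per index $\iota$, whose *site* is $o+\pi(\iota)$. Layers are grouped in *bundles*. A bundle has a *central* layer and at most one *partner* per axis, whose origin differs from the central one only along that axis. Each agent of a partner is *linked* to the central agent with the same index.

We will *mark* some sites and *block* some agents. A set of agents, called the *late* ones, is *valid* if:

* every marked site has a late agent;
* no two linked agents are both late;
* no blocked agent is late.

There are $2^\ell=m^4w^2k^3\ge k^{29}$ indices. Identify them with $\ell$-bit numbers by concatenating their entries, with $c$ in the lowest bits. Flipping a given bit changes $\pi$ by $\pm v$, for a vector $v$ that depends only on the bit.

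We use $2\ell+2$ stages. Stage $s$ has a bit and its vector $v_s$. Stage 1 has the bit of weight 2. Stage 2 and the last stage have the bit of weight 1. The other $2\ell-1$ stages follow the Beneš network [Ben65]. It realizes any permutation of the indices by disjoint paths that, in each stage, keep or flip the bit of that stage.

Let $H_s=(s+1)\Gamma\mathbf 1$, and call $H_s+\pi(\iota)$ the *port* $(s,\iota)$. Stage $s$ has three routes, from $H_{s-1}$ to $H_s$, to $H_s+v_s$ and to $H_s-v_s$. They change one coordinate at a time, in the orders $xyz$, $yzx$ and $zxy$, respectively. For each move, put a central layer at its start and a partner at its end. The three first moves share their central layer. Stage 1 is the exception: it has only the first two routes, with separate central layers.

There are $O(\ell)=O(\log k+\log J)$ layers, so we can fix $J=\Theta(\log k)$ larger than their number. Every origin is within $kS$ of a point of $\Gamma\mathbb Z^3$ in each coordinate. At most four layers are near the same such point. They belong to different bundles, and (F2) applies to all their sites together.

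Following a route from a port gives a *wire*: six agents forming three links, with two intermediate sites. Choose wires as follows.

* For variable number $t$, join port $(0,4t)$ to $(1,4t)$ and to $(1,4t+2)$. These wires stand for its two literals.
* In stage 2, continue each literal by one wire per occurrence.
* Use the Beneš stages to bring the occurrences in clause number $t$ to distinct indices among $4t,4t+1,4t+2$.
* In the last stage, join them all to index $4t+1$.

Mark all sites on the chosen wires, and block all agents that are not on them.

**Lemma 1.** *The formula is satisfiable iff a valid set exists.*

*Proof.* Given a satisfying assignment, make agents $1,3,5$ late on every wire of a false literal, and agents $2,4,6$ on every wire of a true literal. This set is valid.

Conversely, given a valid set, call a literal true if its very first agent is not late. Port $(0,4t)$ is marked, so opposite literals are not both true. If the first agent of a wire is late, validity forces agents $3$ and $5$ to be late, and agent $6$ not to be. The first agent of the next wire is then late too. Hence the late agent at the last port of a clause belongs to a true literal. $\square$

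### 2.2 Robots

Number the bundles $t=1,2,\dots$, and give bundle $t$ the length $D=4ht\le q/16$. Give each layer six *shifts*
$$\rho_3<\rho_2<\rho_1<0<\rho,\rho',\sigma .$$
Over all layers, the shifts are distinct multiples of $20$ of absolute value below $P/16$. A central layer gets a larger $\rho$ than its partners.

**Levels.** The time limit is $T=102J\Gamma$. Give each pair of a bundle and a class its own multiple $\Phi$ of $4h$ in $[100J\Gamma,101J\Gamma]$, with larger values for earlier bundles. This is possible because $4h\cdot mw^2\le\Gamma$.

For every layer, class and copy we build a tree of robots, called a *cascade*. Its *level* is
$$\varphi=\Phi+4P(ik^2+jk+l)+P\theta ,$$
where $\theta=3$ for the central layer and the partners get distinct $\theta\in\{0,1,2\}$. Levels are distinct multiples of $P$, and $0\le\varphi-\Phi<h/8$.

The leaves of a cascade are single robots called *targets*. They lie on the plane $\Sigma=\varphi-2$, except for those moved at the end of this subsection.

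The source is at the origin, and one robot is at $(0,0,-T)$. Each cascade starts at a robot at $(0,0,(\varphi-T)/2)$, its *seed*.

**Stations.** At each site $s$ we put one robot per agent of that site, using the points $s+(2t,-2t,0)$ for $1\le t\le4$. If $s$ is marked, one of these robots is placed at $s+(0,0,-1)$ instead, and is called *costly*. Distinct robots $p,r$ of a station never satisfy $p\lesssim r$.

**Combs.** Fix a cascade. Let $s(a,b,c)=o+\pi(\iota)$, where $\iota$ has its class and copy, and where $a,b,c$ may now equal $m$. The cascade has the following vertices.

| Vertex | Position | Side child | Successor |
|---|---|---|---|
| $V_3(a)$ | $s(a,0,0)-(D,D,D)+\rho_3\mathbf 1$ | $V_2(a,0)$ | $V_3(a+1)$ |
| $V_2(a,b)$ | $s(a,b,0)-(D,D,0)+\rho_2\mathbf 1$ | $V_1(a,b,0)$ | $V_2(a,b+1)$ |
| $V_1(a,b,c)$ | $s(a,b,c)-(D,0,0)+(\rho_1,\rho_1,0)$ | $V_0(a,b,c)$ | $V_1(a,b,c+1)$ |
| $V_0(a,b,c)$ | any one robot of the station at $s(a,b,c)$ | $A(a,b,c)$ | $B(a,b,c)$ |
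| $A(a,b,c)$ | $s(a,b,c)+(D,0,0)+\rho\mathbf 1$ | | |
| $B(a,b,c)$ | $s(a,b,c)+(0,D,D)+\rho'\mathbf 1$ | | |

The children are given for $a,b,c<m$. The vertices $V_3(m)$, $V_2(a,m)$, $V_1(a,b,m)$, $A$ and $B$ are *terminals* and hold two robots each. The other vertices hold one. The *base* of a terminal is its position without the shifts.

A maximal chain of successors is a *comb*. Its *normal* axis is $z$ for $V_3$, $y$ for $V_2$, and $x$ for $V_1$ and $V_0$. Following side children from a non-terminal vertex gives its *side path*, which ends at a vertex $A$.

**Entries.** Put one robot, the *entry*, at
$$s(0,0,0)-(D,D,D)+(\sigma-P(l+1),\ \sigma-P,\ \rho_3).$$
Put another, the *lift*, vertically below it at the height of the seed. The child of the seed is the lift. The children of the lift are the entry and a target in direction $+x$. The children of the entry are $V_3(0)$ and a target in direction $+z$.

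**Junctions.** Each terminal $\tau$, with base $\beta$, has one *junction* per axis. We describe the one for $x$; the others follow by cyclically permuting the axes. It lies in the plane
$$x=2\Phi-\varphi-\beta_y-\beta_z-\tfrac{21}{2}P. \tag{1}$$
Put one robot, the *relay*, where the ray from $\tau$ in direction $+x$ meets this plane. It is a child of $\tau$. Its own children are two targets, in directions $+y$ and $+z$. Their distance from the relay is between $10P$ and $h/2$.

Now take two agents linked along $x$. Their terminals $A$ have the same $\beta_y$ and $\beta_z$. Use the central agent's $\varphi$ in (1) for both, and regard the result as one junction. Measure $(y,z)$ from $(\beta_y,\beta_z)$, and add:

* a second robot at each of the two relays;
* a robot at $(P/2,P/2)$, called a *gate*;
* a *costly gate* at $(P/2+2,P/2-2)$, one unit beyond the plane in direction $+x$;
* two targets of the central cascade in the plane, one with $y=3P/2$ and one with $z=3P/2$;
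* two targets of the partner's cascade in the plane, one with $y=5P/2$ and one with $z=5P/2$.

Each relay takes one of the two gates as a third child. The children of that gate are the two new targets of the relay's cascade.

Finally, for each blocked agent, pick a target that is a child of a relay of its terminal $A$. Move it two units away from the relay, onto the plane $\Sigma=\varphi$.

### 2.3 Empty regions

Fix a cascade. A robot is *available* unless it belongs to a cascade of higher level. Station robots and gates always count as available.

**Lemma 2.** *Let $v$ be a non-terminal comb vertex and $\tau$ a terminal of the cascade. Let $r$ be an available robot, located neither at $v$ in statements about $v$, nor at $\tau$ in statements about $\tau$.*

**(a)** *The successor of $v$ exceeds every terminal at or below the side child of $v$ by more than $h+1$ in two coordinates. Hence it is not $\lesssim$ any target below the side child.*

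**(b)** *If the side path of $v$ ends at $A$ and $v\lesssim r\le A+h\mathbf 1$, then $r$ is on that path, for some choice of station robot. No $r$ satisfies $\tau\lesssim r\le\tau+h\mathbf 1$.*

**(c)** *Two targets of the last vertex of a comb have the same normal coordinate as that vertex; call them* flat. *If $v\lesssim r$ and $r\lesssim$ both flat targets of the comb of $v$, then $r$ is a later vertex of that comb. The same holds for the entry and the comb $V_3$.*

**(d)** *If $\tau\lesssim r\lesssim p$ for a relay $p$ of $\tau$, then $r$ is at $p$.*

**(e)** *Every robot within distance $3$ of the bounding box of a junction belongs to that junction.*

**(f)** *Only the lift, the entry and the entry's target have both $x$ and $y$ within $1$ of those of the entry.*

*Proof.* (a) For $V_3$, $V_2$ and $V_1$, the step to the successor is $(Q,Q,0)$, $(q,0,Q)$ and $(0,q,q)$, respectively. In a coordinate with step $Q$, the terminals in question exceed $v$ by at most $mq+3D$. In a coordinate with step $q$, they exceed it by at most $3D$. For $V_0$, compare $A$ and $B$ in $y$ and $z$.

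A target exceeds its terminal by less than $h$ in two coordinates. Any two pairs of coordinates intersect, which gives the second sentence.

(b) The boxes lie in $s+[-D-P,D+2h]^3$, where $s=s(a,b,c)$ is the point used to place $v$ or $\tau$. Comb vertices and entries are within $q/8$ of their own such point in each coordinate. So, by (F2), only robots placed from $s$ matter.

Those of earlier bundles are unavailable. A later bundle has $D'\ge D+4h$, so its robots lie outside the cube. What remains is the station and the robots of our cascade, for which the claim can be read from the table.

(c) For $V_0$, the box lies in the cube of (b) and contains only $v$ and $B$.

Otherwise, $r$ is within $1$ of the plane of the comb, and within $2D$ of its bounding box in each coordinate. Its normal coordinate modulo $P$ shows that $r$ is a vertex of the same kind and layer, or an entry of that layer in the case of $V_3$. In particular it lies in the plane. Its digits of $S$ give the same copy. Then:

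* For $V_3$, the coordinate $z$ determines $e+f$, $e+g$ and $f+g$, and hence the class.
* For $V_2$, the coordinate $y$ determines $g$, $f$ and $a+e$. The $Q$-digit of $x$ gives $a$.
* For $V_1$, the coordinate $x$ determines $a,b,f$. The $Q$-digits of $z$ and $y$ give $e$ and $g$.

The $Q$-digits used here agree with those of $v$, because the box has width less than $2mq$ in those coordinates. So $r$ is on the same comb, and $v\lesssim r$ puts it after $v$.

(d) Take the $x$-axis; the other cases are alike. Modulo $P$, both fixed coordinates of the ray are within $P/16$ of $0$, and at least one equals the shift of $\tau$. A junction robot that is not an $x$-relay has $y$ or $z$ within $P/4$ of $P/2$. Seeds, lifts and the targets of lifts have $z<0$.

So $r$ is a vertex of the same kind and layer as $\tau$, or its $x$-relay, and it lies on the same line. By (F1), its index differs only in $i$. A terminal ahead of $\tau$ has larger $i$, and by (1) so does a relay before $p$. A larger $i$ means a higher level, so these robots are unavailable.

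(e) Take an $x$-junction. A nearby robot has $x>90J\Gamma$ and $z>0$, so it also belongs to an $x$-junction. Near a junction, $\Sigma$ is within $h$ of $\Phi$. So both junctions have the same $\Phi$, and thus the same bundle and class.

Within a bundle and class, two pairs $(\beta_y,\beta_z)$ are congruent modulo $4h$ or at least $\Gamma/2$ apart. So here they are equal, and the two junctions use the same $\varphi$ in (1). By (a), distinct terminals of one cascade have distinct pairs $(\beta_y,\beta_z)$. Hence the junctions coincide.

(f) The residue $\sigma$ leaves only lifts, entries and entry targets of the same layer. Their coordinate $y$ determines $j,e,f,g$, and then $x$ determines $i$ and $l$. $\square$

No robot is within distance $2$ of a target. For junctions this follows from (e). The target of a lift shares its height only with its seed and lift. The target of an entry is separated from other such targets by (f), and from $z$-junctions by its residue in $z$.

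### 2.4 Correctness

*Proof of Theorem 1.* We show that a valid set exists iff the makespan is at most $T$.

The *backward length* of a path is its total movement in negative coordinate directions. The seed of level $\varphi$ can be woken at time $(T-\varphi)/2$, and no earlier. A path leaving it then, with backward length $\delta$, reaches a point $p$ at time
$$T-\varphi+\Sigma p+2\delta. \tag{2}$$

$(\Longrightarrow)$ Shrink the valid set so that each marked site has exactly one late agent and the other sites have none. The source runs down the $z$-axis, and each seed starts its cascade.

Late agents take the costly station robots, and the other agents take the remaining ones. In each linked pair, an agent that is not late takes the costly gate, and the other agent takes the other gate.

Every edge is monotone, except that passing through a costly robot or gate adds backward length $1$. No path does this twice, and no path to a moved target does it at all. By (2), every robot is awake by time $T$.

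$(\Longleftarrow)$ Take a wake-up tree of makespan at most $T$. If an edge passes over a robot no later than it is woken, we may move that robot onto the edge, since it can wait in place for its former waker. So a location with two robots can be treated as one vertex with at most three children. Also, the path to $(0,0,-T)$ is straight, so we may assume that it contains every seed. Each seed then has at most one further subtree.

We prove, by induction on decreasing level, that this subtree is exactly the cascade, for some choice of station robots and gates. Fix a level $\varphi$. By induction, its subtree uses only available robots. It contains all targets of level $\varphi$, since the higher subtrees do not, and by (2) the lower ones cannot.

Say that a vertex *serves* the targets of level $\varphi$ in its subtree. By (2), the paths to them have backward length at most $1$. So if a child $r$ of a vertex $v$ serves a target $p$, then
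$$v\lesssim r\lesssim p. \tag{3}$$
These targets are woken at time $T-2$ or later, so they are leaves.

The child of the seed serves the lift's target. By (3) it has the height of the seed, so it is the lift. One child of the lift must be that target. The other serves all remaining targets, so by (f) it is the entry. Again by (f), one child of the entry is its target. The other serves everything else, so it is on the comb $V_3$ by (c), and it is $V_3(0)$ by (a).

We now claim that if a vertex $v$ of the cascade serves all targets below it in the cascade, then its subtree is as in the cascade. We use induction on the height of $v$ in the cascade.

*A relay.* By (e) and (3), only robots of the junction matter. None lies between the relay and either of its two axis targets, so these targets are its children. If the relay is linked, its third child serves the other two targets, and so it is a gate. Indeed, the partner's relay is behind the central one, and the central relay is unavailable to the partner. The two gates are incomparable under $\lesssim$, and no other available robot lies between a gate and either target. So these targets are the children of the gate.

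*A terminal $\tau$.* A child $r$ serving targets of two junctions of $\tau$ would satisfy $\tau\lesssim r\le\tau+h\mathbf 1$, contrary to (b). So each of the three children serves all the targets of $\tau$ in one junction. By (3), applied to the two axis targets, and by (d), it is the relay.

*A non-terminal comb vertex $v$.* Let $v'$ be its side child, $v''$ its successor, and $A$ the end of its side path. The terminal $A$ has three junctions, so some child $r_1$ of $v$ serves targets of two of them. By (b), $r_1$ is on the side path. Its normal coordinate is therefore too large to serve the flat targets of the comb of $v$. The other child $r_2$ serves both, so by (c) it is a later vertex of that comb.

By (a), $r_2$ serves no target below $v'$, so $r_1$ serves them all. If $r_1$ came after $v'$ on the side path, it could not serve the flat targets of the comb of $v'$. Hence $r_1=v'$, and by induction its subtree is as in the cascade. Then $r_2$ serves all targets below $v''$, and (a) gives $r_2=v''$. Induction applies again.

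This proves the claim, and with it the induction on levels.

Call an agent late if it took a costly station robot. Each station has as many robots as agents, so each marked site has a late agent. Of two linked agents, one takes the costly gate, and by (2) it is not late. A blocked agent is not late, because of its moved target. So the late agents form a valid set.

The instance is built in polynomial time, and its coordinates are integers of size $O(T)$, where
$$T=O(k^{14}\log^5k)=O(\nu^{14/29}\log^5\nu).$$
Makespans are integers, so an approximation with $\epsilon=1/(2T)$ decides the formula, by Lemma 1. For $\alpha<29/14$ this would take time $2^{o(\nu)}$. $\square$

## 3 Algorithm

In this section $d\ge2$ is fixed, $|\cdot|$ is the $L_1$ norm, and hidden constants depend only on $d$. Points are written $(x,y)$, with abscissa $x\in\mathbb R$ and $y\in\mathbb R^{d-1}$.

**Theorem 2.** *For every fixed $d\ge2$ and all $0<\epsilon\le1/2$, Freeze-Tag in $\mathbb R^d$ with $L_1$ distance has a deterministic $(1+\epsilon)$-approximation running in time*
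$$2^{O\left(\epsilon^{-(d-1/2)}\log^{O(1)}(1/\epsilon)\right)}$$
*plus a polynomial in the input size.*

Scale so that the farthest robot is at distance $N$ from the source, for a large integer $N$, and let $\lambda=\lceil\log_2N\rceil$. In each unit grid cell with frozen robots, declare one of them *essential*.

A vertex with at most one child can be bypassed without delaying the others. So the essential robots can be woken optimally by a tree with $O(N^d)$ vertices. The lemmas below only rearrange the robots of such a tree, so every set of robots in them has logarithm of size $O(\lambda)$.

A *schedule* is a wake-up forest with wake-up times, in which waiting is allowed. Its *roots* are the robots active at time $0$. The *job* of a root is the subtree of its only child, and that child is its *first vertex*. The *carriers* at time $t$ are the robots that are then on their way to a wake-up. They are the roots of the rest of the schedule.

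We use two operations.

**Sweeping.** A robot in a dyadic cube of side $s$ can wake any set in that cube in time $O(s)$. It wakes $2^d-1$ robots in turn, and then one robot recurses in each subcube. In particular, the optimum is $\Theta(N)$. For a set of essential robots the recursion stops at unit cubes, so $O(s^{d-1})$ edges meet any hyperplane $x=c$.

**Pruning at time $t\le R/2$.** Tile space with dyadic cubes of side $\Theta(R)$ that can be swept in time $R/2$. While some cube contains two vertices that are woken by time $t$ and have at most one child, bypass one of them. A cube that lost a vertex still has one such vertex, and thus an idle robot. This robot sweeps the lost essential robots during $[R/2,R]$. Before the sweeps are added, the number of vertices woken by time $t$ in any tree is at most its number of carriers plus twice the number of cubes it meets.

### 3.1 Dismissing robots

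Let $\gamma=4^{-d}/32$.

**Lemma 3.** *Suppose a schedule of duration $R\ge\lambda$ has $M$ roots in a cube of side $4R$, and wakes nobody before time $\gamma R$. Then $O(M/\lambda+R^{d-1/2}\lambda^2)$ of its roots can wake all its essential robots in time $R+O(\lambda^2)$, using only robots of the schedule.*

*Proof.* Let $\delta=\gamma/(3d+2)$. Split the roots into $O(1)$ groups, each within distance $\delta R$ of a grid point, which we take as the origin.

Call a robot $z$ *easy* if $|z|\le R-2\delta R$. Any root reaches it with time $\delta R$ to spare, so $O(1)$ unused roots can sweep all easy robots that are left at the end. If that many roots are not left unused, the group was already small enough.

If a first vertex has all coordinates at most $3\delta R$ in absolute value, its whole job is easy. So, after splitting further and applying a symmetry, we may assume that every first vertex has $x\ge3\delta R$. A vertex with $x<\delta R$ is then reached after a detour of at least $4\delta R$, so it and its descendants are easy.

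A *lane* is a row of unit cells parallel to the $x$-axis, named by a corner $\mu\in\mathbb Z^{d-1}$ of its cross-section. Write $(\mu,u)\preceq(\mu',u')$ if $u+|\mu-\mu'|\le u'$. A root at $s$, with first vertex in lane $\mu$, has *tip* $(\mu,u)$, where
$$u=\lceil x(s)+R-|y(s)-\mu|\rceil+2d .$$
By the triangle inequality, every robot $z$ of its job, lying in lane $\mu(z)$, satisfies
$$(\mu(z),x(z))\preceq(\mu,u). \tag{4}$$

Say that a robot has *reach* $(\mu,u)$ at $\xi$ if it can be in lane $\mu$ at abscissa $\xi$ by time $R-u+\xi+O(\lambda)$. It then has every $\preceq$-smaller reach, at $\xi$ and at every larger abscissa. A root has its tip as reach at $\delta R$.

A robot with reach $(\mu,u)$ at $\xi$ can wake any set in lane $\mu$ with abscissas in $[\xi,\xi']$, so that all of them have reach $(\mu,u)$ at $\xi'$. To see this, sort the set by abscissa and give robot number $j$ the children $2j$ and $2j+1$. Each path is monotone in $x$ and moves sideways by $O(\lambda)$ in total. If $\xi'\le u$, the set is awake by time $R+O(\lambda)$.

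To *retire* a root is to keep it in the final solution with its current job, and to ignore both from then on. Put $K=\lambda^2$ and $g=\lceil\sqrt R\rceil$.

**Step 1: few equal tips.** While $K$ roots have the same tip, let the one whose first vertex has the largest abscissa visit all $K$ first vertices in order of abscissa, and retire it. Each of these vertices is woken with delay $O(K)$.

For each of the other $K-1$ roots, the robot at its first vertex takes over the larger subtree. The root goes directly to the smaller subtree, which becomes its job. If that job is empty or starts at $x<\delta R$, dismiss the root, since the robots of the job are easy.

Delayed subtrees are never changed again. Each round halves $K-1$ jobs, so $O(M\lambda/K)=O(M/\lambda)$ roots retire.

**Step 2: teams.** For each of the $2(d-1)$ signed coordinate vectors $e$ of $\mathbb Z^{d-1}$, partition the integer pairs $(\mu,u)$ into *segments*
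$$\{(\mu+ie,\ jg-i):0\le i<g\},\qquad \mu\in\mathbb Z^{d-1},\ j\in\mathbb Z .$$
The pair with $i=0$ is the *top* of the segment. We consider only the $O(R^d/g)$ segments within distance $O(R)$ of the origin.

A *team* consists of a root, its *leader*, and one *follower* for each $e$. The follower is a root whose tip is on the same $e$-segment as the leader's tip, with smaller $u$. Form disjoint teams greedily. Each leftover root is lowest among the leftovers on some segment, so there are $O(KR^d/g)$ of them. Retire them.

If a leader has tip $(\mu_a,u_a)$, then
$$(\mu,u)\preceq(\mu_a,u_a)\ \text{ and }\ u\le u_a-(d+1)g\quad\Longrightarrow\quad(\mu,u)\preceq\text{the tip of one of its followers}. \tag{5}$$
Indeed, if a coordinate of $\mu-\mu_a$ has absolute value at least $g$, take the follower in that direction. Otherwise any follower works.

**Step 3: peeling.** Let $W$ consist of the first vertices of the remaining jobs, together with their essential robots with $x\ge\delta R$. A lane is *occupied* if it meets $W$. Define the *front*
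$$F(\mu)=\max_a\,(u_a-|\mu-\mu_a|),$$
where $a$ ranges over the remaining leaders. By (4), $x(z)\le F(\mu(z))$ for all $z\in W$. A segment is *live* if its top is $\preceq$ the tip of a remaining follower; we then say that the follower's team *covers* it.

Let $C$ be a large constant. Apply the following rules as long as possible, updating all these notions each time.

1. If an occupied lane has fewer than $CKg$ robots of $W$, retire the teams that own them.
2. If, for a set $X$ of occupied lanes, fewer than $|X|/g$ leaders attain $F$ on some lane of $X$, retire their teams.
3. If, for a set $X$ of live segments, fewer than $2|X|$ teams cover some member of $X$, retire those teams.

Rule 1 empties a lane for good, so it retires $O(R^{d-1}Kg)$ teams in all. Rule 2 lowers the integer $F$ on every lane of $X$. Since $0\le F\le O(R)$ on occupied lanes, it retires $O(R^d/g)$ teams. After Rule 3 the segments of $X$ are never live again, so it also retires $O(R^d/g)$ teams. Steps 2 and 3 thus retire $O(R^{d-1/2}\lambda^2)$ roots.

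**Step 4: waking $W$ from scratch.** By Hall's theorem and Rule 2, each occupied lane can be assigned to a leader attaining $F$ on it, with at most $g$ lanes per leader. By Rule 3, each live segment can be given two followers of its own, both having its top as a reach.

Let $L=(d+2)g$. The *head* of lane $\mu$ is its part of $W$ with $x>F(\mu)-L$, and the *rear* is the rest.

In any lane $\kappa$, only $O(Kg)$ robots of $W$ have $x>F(\kappa)-2L$. Indeed, $O(g)$ of them are essential, and the others are first vertices of roots with one of $O(g)$ possible tips. So, by Rule 1, every occupied lane $\kappa$ has at least $(K+1)g$ robots of $W$ with $x\le F(\kappa)-2L$.

A root with reach $(\kappa,F(\kappa))$ can wake $g$ of these as *helpers*. A helper can then wake the head of any one lane $\mu$ such that
$$|\mu-\kappa|\le L\quad\text{and}\quad F(\mu)=F(\kappa)-|\mu-\kappa|, \tag{6}$$
because it has reach $(\mu,F(\mu))$ at $F(\mu)-L$.

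Let $\mu$ be an occupied lane, assigned to leader $a$.

* *Its head, if $|\mu-\mu_a|\le L$.* The front is 1-Lipschitz, so $F(\mu_a)=u_a$. The leader collects helpers in its own lane, and (6) holds.
* *Its head, if $|\mu-\mu_a|>L$.* Take $e$ along a coordinate of $\mu-\mu_a$ of largest absolute value, with the same sign. By (5), the $e$-segment through $(\mu,F(\mu))$ is live. At most $g$ lanes choose this segment; let $\kappa$ be the one with the largest front. The first follower of the segment collects helpers in $\kappa$, and (6) holds for all these lanes.
* *Its rear.* Let $u$ be the multiple of $g$ in $[F(\mu)-L,F(\mu)-L+g)$. By (5), $(\mu,u)$ is the top of a live segment. The second follower of that segment wakes the rear, skipping the helpers.

At most $K$ leaders and one follower collect in any lane, so there are enough helpers. This step uses $O(R^{d-1})$ roots and ends by time $R+O(\lambda)$. All essential robots that remain are easy. $\square$

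**Lemma 4.** *There is a constant $C_0$ with the following property. If a schedule of duration $R$, with $1\le R=O(N)$, has its roots in a cube of side $R$, then at most*
$$H(R)=C_0R^{d-1/2}\lambda^2$$
*of them can wake all its essential robots in time $R+O(\lambda^3)$, using only robots of the schedule.*

*Proof.* If $R\le\lambda^4$, there are $O(R^d)\le H(R)$ essential robots, and we drop the roots that wake none.

Otherwise, the carriers at time $R/2$ lie in $4^d$ cubes of side $R/2$. Apply induction in each cube, and prune at time $R/2$. Now at most $2\cdot4^dH(R)$ robots are woken before time $R/2$.

Split $[0,R/2]$ into $8\cdot4^d$ intervals of length $2\gamma R$. One of them, starting at some time $t$, has at most $H(R)/4$ wake-ups in its interior. There are $O(H(R))$ carriers at time $t$, and the rest of the schedule fits in a duration between $R/2$ and $2R$.

Apply Lemma 3 to the carriers that wake nobody in the interior of the interval. For large $C_0$ and $N$, at most $H(R)/4$ of them remain. Then prune at time $t$. At most $H(R)/2+O(1)\le H(R)$ roots still have a job.

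Each of the $O(\lambda)$ levels of the induction adds a delay of $O(\lambda^2)$. $\square$

### 3.2 Thin trees

**Lemma 5.** *Suppose a tree with $O(N^d)$ vertices wakes the essential robots in time $T=O(N)$. Then some tree does so in time $T+O(\lambda^4)$, with $O(N^{d-1/2}\lambda^2)$ edges meeting each hyperplane $x=c$.*

*Proof.* Work forward in phases. While the rest of the schedule has duration $R>\lambda^4$, group its carriers at time $R/2$ by grid cubes of side $R/2$, and apply Lemma 4 to each group. Prune at time $R/2$, and fix the pruned part and its sweeps for good.

The remaining duration is $R/2+O(\lambda^3)\le2R/3$. So there are $O(\lambda)$ phases, and the total delay is $O(\lambda^4)$.

A tree fixed in a phase can meet the hyperplane only if it lies within distance $R$ of it. That slab is covered by $O((N/R)^{d-1})$ cubes of side $R/2$. So these trees have
$$O\big((N/R)^{d-1}H(R)\big)=O\big(N^{d-1}\sqrt R\,\lambda^2\big)$$
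edges, and the sweeps add $O(N^{d-1})$ edges meeting the hyperplane. The sum over the phases is geometric.

In the last part, of duration at most $\lambda^4$, bypass all inessential vertices with at most one child. The trees meeting the hyperplane then have $O(N^{d-1}\lambda^4)$ edges.

Finally, a straight edge of the resulting tree meets the hyperplane only if the route through the phases that it replaces does. $\square$

*Proof of Theorem 2.* Round all coordinates down to multiples of $N^{-d}$. At each point keep the source and the essential robot, if present, and up to $O(N^d)$ other robots. This leaves $N^{O(1)}$ robots, and changes the depth of a tree with $O(N^d)$ vertices by $O(1)$.

Sort these robots by abscissa. By Lemma 5, some tree of makespan $\mathrm{OPT}+O(\lambda^4)$ spans the essential ones, with $O(N^{d-1/2}\lambda^2)$ edges across each gap of this order.

We find the best such tree by dynamic programming along the order. Label each vertex with its wake-up time and its number of ancestors; there are $N^{O(1)}$ labels. A state is the set of directed edges across the current gap, with the labels of their ends.

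A transition chooses the label and the at most three edges of the next robot, or skips that robot if it is frozen and inessential. It checks degrees, distances and agreement with the state. The ancestor counts exclude cycles. There are $2^{O(N^{d-1/2}\lambda^3)}$ states.

In the tree found, bypass the inessential vertices with at most one child, and undo the rounding. At the end, each essential robot sweeps what is left of its cell. To do so without having to return, note that any robot in the cell will serve. The first robot to arrive wakes one of the leftover robots, if there is one, and leaves the sweep to it.

That detour costs $O(1)$ per cell, and such costs could add up along a path. We avoid this by making the dynamic program pay for it. Call a tree *complete* if every cell with frozen robots contains a vertex with at most one child, or contains no frozen robot outside the tree. An idle robot then sweeps each unfinished cell, at a total cost of $O(1)$. It remains to make our tree complete with a small delay, and the following argument does this.

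Let $U$ be the set of unfinished cells without an idle robot, so $|U|=O(N^d)$. For each one, choose a tree vertex $v$ in it and a leftover robot $z$. The vertex $v$ has two children. Insert $z$ on the edge from $v$ to the child with the smaller subtree, sizes being measured before any insertion. This lengthens that edge by $O(1)$, and leaves $z$ idle in the cell. Any path from the root uses $O(\lambda)$ edges to smaller subtrees, so the total delay is $O(\lambda)$. Thus the tree returned by the dynamic program can be completed as it stands.

The makespan is $\mathrm{OPT}+O(\lambda^4)$, and $\mathrm{OPT}\ge N$. Taking $N=\Theta(\epsilon^{-1}\log^4(2/\epsilon))$ proves the theorem. $\square$

For integer coordinates of size at most $N$, the optimum is an integer of size $O(N)$. So Theorem 2 and the reduction of Section 2 also apply to exact algorithms.

**Corollary 1.** *Freeze-Tag with $L_1$ distance on $\{-N,\dots,N\}^3$ can be solved exactly in time $2^{O(N^{5/2}\log^{O(1)}N)}+n^{O(1)}$. Under ETH, it cannot be solved in time $2^{O(N^\alpha)}n^{O(1)}$ for any $\alpha<29/14$.*

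## 4 Conclusion

Under ETH, the approximation exponent of the FTP in 3D with $L_1$ distance is not an integer. Its exact value in $[29/14,5/2]$ remains open.

In the plane, Theorem 2 gives the exponent $3/2$. Our reduction needs three dimensions, since it relies on two robots having to serve three directions, so the planar exponent may still be $1$. We also do not know whether the exponent exceeds $d-1$ for Euclidean distance.
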